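\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{model}{Model}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{A Short Proof of the Optimal Budget Allocation for Instrumental Variables with Partial Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Optimal Budget Allocation}
\institute{}
\maketitle

\begin{abstract}
An instrumental variable study can be extended by complete samples of instrument, treatment and response, or by cheaper samples that omit the response. Mareis determined the split of a fixed budget that minimizes the asymptotic variance of the ratio estimator when some complete samples are already available. We prove this theorem with one inequality and one factorization. The same computation covers the interior solution and both boundary solutions, and it shows that the optimum is unique. It needs no derivatives, convexity or Lagrange multipliers. We also derive the underlying variance formula from the univariate central limit theorem, so that the proof is self-contained.

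\keywords{Instrumental Variables \and Experimental Design \and Double Sampling.}
\end{abstract}

\section{Introduction}
The response is often the most expensive variable in a causal study. An experimenter who has a first dataset and some remaining funds must therefore decide how many further units to measure completely and how many to measure without the response. For the Gaussian instrumental variable (IV) model, Mareis \cite[Theorem~2]{mareis_revised} answered this question in closed form. Depending on the parameters, the best request consists of complete samples only, of partial samples only, or of a specific mixture. In this paper, we give a simpler proof of that theorem. We follow the revised statement \cite{mareis_revised}, which corrects the constants and one boundary case of the earlier version \cite{mareis_first}. Our proof applies to the constants of both versions.

The problem belongs to the theory of double sampling \cite{neyman}, \cite[Chapter~12]{cochran}. Stuart \cite{stuart} and Cochran \cite{cochran} obtain optimal sample sizes by applying the Cauchy--Schwarz inequality to the product of variance and cost, and we borrow the idea of studying this product. Gupta, Lipton and Childers \cite{gupta} use the same product to select data sources for causal effect estimation. They also project a target sampling ratio onto the ratios that remain feasible after an initial phase. For mean estimation without an initial sample, Angelopoulos et al.\ \cite[Proposition~1]{angelopoulos} give the analogous square-root rule and the threshold beyond which cheap data do not help. Front-door models are treated in \cite{mareis_drton}. Neither the allocation rule nor the product criterion is new here. Our contribution is a direct verification that handles the initial sample and all three types of solution at once.

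Section~\ref{sec_setup} introduces the model, and Section~\ref{sec_variance} gives the variance of the estimator. Section~\ref{sec_budget} states the allocation theorem and compares our argument with the known ones. Both proofs are written out in Appendix~A, and Appendix~B covers the earlier version of the theorem.

\section{Setup}\label{sec_setup}
\begin{model}\label{model_iv}
The instrument $X_1$, the treatment $X_2$ and the response $X_3$ satisfy
\[
X_1=\varepsilon_1,\qquad X_2=\lambda_{12}X_1+\varepsilon_2,\qquad X_3=\lambda_{23}X_2+\varepsilon_3,
\]
where $\lambda_{12}\neq0$. The vector $\varepsilon$ is centered Gaussian with positive definite covariance matrix $(\omega_{jk})$, and $\varepsilon_1$ is independent of $(\varepsilon_2,\varepsilon_3)$.
\end{model}
We write $\sigma_{jk}=\E[X_jX_k]$. The independence assumption gives
\begin{equation}\label{eq_identification}
\sigma_{11}=\omega_{11},\qquad \sigma_{12}=\omega_{11}\lambda_{12}\neq0,\qquad \sigma_{13}=\lambda_{23}\sigma_{12},
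\end{equation}
so the causal effect $\lambda_{23}$ equals $\sigma_{13}/\sigma_{12}$. A \emph{complete} sample records $(X_1,X_2,X_3)$, and a \emph{partial} sample records $(X_1,X_2)$. All samples are independent.

\section{Variance with Additional Instrument Data}\label{sec_variance}
Let $\hat m_{jk;1}$ be the average of $X_jX_k$ over $n_1$ complete samples, and let $\hat m_{12;2}$ be the average of $X_1X_2$ over $n_2$ partial samples. Suppose that $n_1\to\infty$ and $n_2/n_1\to\gamma\in[0,\infty)$. With the limiting share $\pi=1/(1+\gamma)$ of complete samples, the estimator is
\[
\hat\lambda_{23}=\frac{\hat m_{13;1}}{\pi\,\hat m_{12;1}+(1-\pi)\,\hat m_{12;2}}.
\]
For $\gamma=0$, the second term of the denominator is omitted.

\begin{theorem}[Mareis \cite{mareis_revised}]\label{thm_variance}
Under Model~\ref{model_iv}, $\sqrt{n_1}(\hat\lambda_{23}-\lambda_{23})$ converges in distribution to $N(0,v(\gamma))$, where
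\begin{equation}\label{eq_v}
v(\gamma)=\pi v_0+(1-\pi)v_\infty=v_\infty+\frac{v_0-v_\infty}{1+\gamma}
\end{equation}
and
\begin{equation}\label{eq_constants}
v_0=\frac{\Var(X_1\varepsilon_3)}{\sigma_{12}^2}=\frac{\sigma_{11}\omega_{33}}{\sigma_{12}^2},\qquad
v_\infty=\frac{\Var(X_1X_3)}{\sigma_{12}^2}=\frac{\sigma_{11}\sigma_{33}+\sigma_{13}^2}{\sigma_{12}^2}.
\end{equation}
\end{theorem}

The decomposition \eqref{eq_v} appears in \cite{mareis_revised}, where it follows from the delta method applied to three sample moments. We instead clear the denominator, as is customary for ratio estimators \cite{cochran}. This leaves two independent scalar averages, whose variances add up to \eqref{eq_v} without the computation of a gradient or a covariance matrix. The next section needs only the form \eqref{eq_v} and the fact that $v_0$ and $v_\infty$ are positive.

\section{Spending a Fixed Budget}\label{sec_budget}
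Assume that $n\geq1$ complete samples are available. A budget $b$ can be spent on $m_1$ further complete samples at price $c_1$ and on $m_2$ partial samples at price $c_2$. Theorem~\ref{thm_variance} leads to the continuous design problem
\begin{equation}\label{eq_problem}
\min_{m\in[0,\infty)^2}\; f(m)\coloneqq\frac{v\bigl(m_2/(n+m_1)\bigr)}{n+m_1}
\qquad\text{subject to}\qquad c_1m_1+c_2m_2\leq b.
\end{equation}
We state its solution for arbitrary positive $v_0$ and $v_\infty$.

\begin{theorem}[Mareis \cite{mareis_revised}]\label{thm_budget}
Let $b,c_1,c_2>0$ and $n\geq1$, and let $v$ have the form \eqref{eq_v} with $v_0,v_\infty>0$. Put
\begin{equation}\label{eq_xi}
\rho=\frac{(c_1-c_2)(v_0-v_\infty)}{c_2v_\infty},\qquad
\xi=\min\Bigl(\sqrt{\max(\rho,1)}-1,\ \frac{b}{c_2n}\Bigr).
\end{equation}
Then the unique solution of Problem~\eqref{eq_problem} is
\begin{equation}\label{eq_solution}
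m^\ast=\Bigl(\frac{b-\xi c_2n}{c_1+\xi c_2},\ \frac{\xi(b+c_1n)}{c_1+\xi c_2}\Bigr).
\end{equation}
Under Model~\ref{model_iv}, we have $\rho=\chi_1/\chi_2$ with
\begin{align*}
\chi_1&=(c_1-c_2)\bigl(\sigma_{11}\sigma_{13}^2\sigma_{22}-2\sigma_{11}\sigma_{12}\sigma_{13}\sigma_{23}-\sigma_{12}^2\sigma_{13}^2\bigr),\\
\chi_2&=c_2\sigma_{12}^2\bigl(\sigma_{11}\sigma_{33}+\sigma_{13}^2\bigr)>0.
\end{align*}
Thus $m^\ast=(b/c_1,0)$ if $\chi_1\leq\chi_2$. Otherwise $m_2^\ast>0$, and \eqref{eq_solution} holds with $\xi=\min\bigl(-1+\sqrt{\chi_1\chi_2}/\chi_2,\ b/(c_2n)\bigr)$.
\end{theorem}

The proof in \cite{mareis_revised} first reduces the problem to the budget line. It then differentiates the objective along this line and solves a quadratic equation. For global optimality, it changes coordinates and distinguishes two cases according to the sign of $v_0-v_\infty$. One case uses strict convexity, a Lagrange multiplier and a feasibility check at each end of the line, and the other uses a separate bound. The differentiation along the line could be dropped from that proof, but the other steps would remain.

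The classical Cauchy--Schwarz argument \cite{stuart,cochran} is short, but it proves only part of Theorem~\ref{thm_budget}. For $c_2<c_1$ it requires $v_0\geq v_\infty$, and its lower bound is attained by a feasible request only if $1\leq\rho\leq(1+b/(c_2n))^2$. Outside this range, a further argument is needed.

Our proof compares an arbitrary feasible request $m$ directly with $m^\ast$. Writing $t=1+m_2/(n+m_1)$ and $s=1+\xi$, we obtain from the budget constraint that
\[
f(m)-f(m^\ast)\ \geq\ \frac{c_2v_\infty}{b+c_1n}\cdot\frac{(t-s)(st-\rho)}{st}.
\]
By the definition of $\xi$, the factors $t-s$ and $st-\rho$ have the same sign whenever $t\neq s$. This holds for either sign of $v_0-v_\infty$, and whether or not $m^\ast$ lies on a boundary.

\begin{example}
The running example of \cite{mareis_revised} has $v_0=100$, $v_\infty=52$, $n=500$, $b=250$ and $(c_1,c_2)=(3,1)$. Here $\rho=24/13$, so $\xi\approx0.359$ and $m^\ast\approx(21.0,186.9)$. With the smaller budget $b=100$, we get $\xi=0.2$ and $m^\ast=(0,100)$. With $b=250$ and the lower price $c_1=2$, we get $\rho=12/13$, $\xi=0$ and $m^\ast=(125,0)$. Hence all three types of solution occur within a single model.
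\end{example}

\section{Conclusion}
The optimal request is found by minimizing $t+\rho/t$ over an interval. The model and the prices determine $\rho$, while the budget and the initial sample limit the length of the interval. A single factorization then identifies the minimum in every case. The argument does not require $c_2<c_1$. Normality serves only to evaluate $v_\infty$. For centered errors with finite fourth moments and the same covariance and independence assumptions, the limit law with variance \eqref{eq_v} and the solution \eqref{eq_xi}--\eqref{eq_solution} hold by the same proofs, with $v_\infty=\Var(X_1X_3)/\sigma_{12}^2$.

\begin{thebibliography}{8}
\bibitem{angelopoulos}
Angelopoulos, A.N., Eisenstein, J., Berant, J., Agarwal, A., Fisch, A.: Cost-optimal active AI model evaluation. arXiv:2506.07949 (2025)

\bibitem{cochran}
Cochran, W.G.: Sampling Techniques, 3rd edn. Wiley, New York (1977)

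\bibitem{gupta}
Gupta, S., Lipton, Z.C., Childers, D.: Efficient online estimation of causal effects by deciding what to observe. In: Advances in Neural Information Processing Systems 34 (2021). arXiv:2108.09265

\bibitem{mareis_first}
Mareis, L.: Optimizing experimental design for causal effect estimation with partial measurements. arXiv:2606.26818, earlier version (June 2026)

\bibitem{mareis_revised}
Mareis, L.: Optimizing experimental design for causal effect estimation with partial measurements. arXiv:2606.26818, revised version

\bibitem{mareis_drton}
Mareis, L., Drton, M.: Cost-aware optimized front-door experimental design. arXiv:2603.22024 (2026)

\bibitem{neyman}
Neyman, J.: Contribution to the theory of sampling human populations. Journal of the American Statistical Association \textbf{33}, 101--116 (1938)

\bibitem{stuart}
Stuart, A.: A simple presentation of optimum sampling results. Journal of the Royal Statistical Society, Series B \textbf{16}, 239--241 (1954)
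\end{thebibliography}

\section*{Appendix A: Proofs}
The only outside results used below are the law of large numbers, the univariate central limit theorem and Slutsky's lemma. They enter only in Theorem~\ref{thm_variance}.

\subsubsection*{Proof of Theorem~\ref{thm_variance}}
\begin{proof}
By \eqref{eq_identification}, the variables $U=X_1X_3-\sigma_{13}$ and $W=\lambda_{23}X_1X_2-\sigma_{13}$ are centered. Their difference is $U-W=X_1\varepsilon_3$. Let $D$ be the denominator of $\hat\lambda_{23}$. Then $D\to\sigma_{12}\neq0$ in probability, and
\[
D\,(\hat\lambda_{23}-\lambda_{23})=\overline{(U-\pi W)}_1-(1-\pi)\,\overline{W}_2,
\]
where the bars denote averages over the complete and the partial samples. The two averages are independent. For $\gamma>0$ we have $(1-\pi)^2n_1/n_2\to\pi(1-\pi)$, and for $\gamma=0$ the second average is absent. In either case, $\sqrt{n_1}$ times the right-hand side converges to a centered normal law with variance
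\[
\E\bigl[(U-\pi W)^2+\pi(1-\pi)W^2\bigr]=\pi\,\E\bigl[(U-W)^2\bigr]+(1-\pi)\,\E\bigl[U^2\bigr].
\]
Slutsky's lemma now gives \eqref{eq_v}.

It remains to evaluate the constants in \eqref{eq_constants}. Independence gives $\Var(X_1\varepsilon_3)=\sigma_{11}\omega_{33}$. Further, $X_3=\beta X_1+R$, where $\beta=\sigma_{13}/\sigma_{11}$ and $R=\lambda_{23}\varepsilon_2+\varepsilon_3$ is centered and independent of $X_1$. Hence
\[
\Var(X_1X_3)=\beta^2\Var(X_1^2)+\sigma_{11}\Var(R)>0.
\]
Since $\Var(X_1^2)=2\sigma_{11}^2$ and $\Var(R)=\sigma_{33}-\sigma_{13}^2/\sigma_{11}$, this equals $\sigma_{11}\sigma_{33}+\sigma_{13}^2$. \qed
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm_budget}}
\begin{proof}
Let $m$ be feasible. Its ratio $\gamma=m_2/(n+m_1)$ lies in $[0,b/(c_2n)]$, and the budget constraint reads $(n+m_1)(c_1+c_2\gamma)\leq b+c_1n$. As $v(\gamma)>0$,
\begin{equation}\label{eq_bound}
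(b+c_1n)\,f(m)\ \geq\ (c_1+c_2\gamma)\,v(\gamma)\eqqcolon g(\gamma),
\end{equation}
with equality exactly when the whole budget is spent. Ratio $\xi$ and full spending mean that $n+m_1=(b+c_1n)/(c_1+c_2\xi)$ and $m_2=\xi(n+m_1)$, that is, $m=m^\ast$. This request is feasible because $0\leq\xi\leq b/(c_2n)$. It therefore suffices to show that $g(\gamma)>g(\xi)$ for $\gamma\neq\xi$.

Put $t=1+\gamma$ and $s=1+\xi$. Multiplying out gives
\[
g(\gamma)=(c_1-c_2+c_2t)\Bigl(v_\infty+\frac{v_0-v_\infty}{t}\Bigr)=K+c_2v_\infty\Bigl(t+\frac{\rho}{t}\Bigr),
\]
where $K$ does not depend on $t$. Consequently,
\begin{equation}\label{eq_factor}
g(\gamma)-g(\xi)=\frac{c_2v_\infty}{st}\,(t-s)(st-\rho).
\end{equation}
By \eqref{eq_xi}, $s^2$ is the point of the interval $[1,(1+b/(c_2n))^2]$ nearest to $\rho$, and $t^2$ lies in this interval. So $t>s$ implies $\rho\leq s^2<st$, and $t<s$ implies $\rho\geq s^2>st$. Either way \eqref{eq_factor} is positive, and $m^\ast$ is the unique minimizer.

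Finally, we express $\rho$ through the covariances of Model~\ref{model_iv}. Inserting $\omega_{33}=\Var(X_3-\lambda_{23}X_2)=\sigma_{33}-2\lambda_{23}\sigma_{23}+\lambda_{23}^2\sigma_{22}$ and $\lambda_{23}=\sigma_{13}/\sigma_{12}$ into \eqref{eq_constants} gives
\[
\sigma_{12}^4(c_1-c_2)(v_0-v_\infty)=\chi_1,\qquad \sigma_{12}^4c_2v_\infty=\chi_2.
\]
Thus $\rho=\chi_1/\chi_2$, and the last two assertions are read off from \eqref{eq_xi} and \eqref{eq_solution}. \qed
\end{proof}

\section*{Appendix B: The Earlier Version -- Further Details}
The statement in \cite{mareis_first} differs from Theorem~\ref{thm_budget} in two respects, both of which were corrected in \cite{mareis_revised}.

First, the variance calculation in \cite{mareis_first} uses the second moments of $X_1X_2$ and $X_1X_3$ in place of their variances. The resulting function is
\[
\tilde v(\gamma)=v(\gamma)+\lambda_{23}^2\Bigl(1+\frac1{1+\gamma}\Bigr),
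\]
which is the asymptotic variance only if $\lambda_{23}=0$. It still has the form \eqref{eq_v}, with the positive constants $\tilde v_0=v_0+2\lambda_{23}^2$ and $\tilde v_\infty=v_\infty+\lambda_{23}^2$. Theorem~\ref{thm_budget} therefore also solves the optimization problem exactly as it is posed in \cite{mareis_first}. In that problem $\rho=\tilde\chi_1/\tilde\chi_2$, where
\begin{align*}
\tilde\chi_1&=\sigma_{12}^4(c_1-c_2)(\tilde v_0-\tilde v_\infty)=(c_1-c_2)\bigl(\sigma_{11}\sigma_{13}^2\sigma_{22}-2\sigma_{11}\sigma_{12}\sigma_{13}\sigma_{23}\bigr),\\
\tilde\chi_2&=\sigma_{12}^4c_2\tilde v_\infty=c_2\sigma_{12}^2\bigl(\sigma_{11}\sigma_{33}+2\sigma_{13}^2\bigr).
\end{align*}
These are the constants given there.

Second, for $\tilde\chi_1\leq\tilde\chi_2$ the solution is printed in \cite{mareis_first} as $(0,b/c_2)$, whereas it should read $(b/c_1,0)$. To see that the printed value cannot be right, take $\lambda_{23}=0$. Then $\tilde\chi_1=0$ and $\tilde v$ is constant, so the objective is a positive multiple of $1/(n+m_1)$ and is minimized only by $(b/c_1,0)$.

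\end{document}
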